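\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ALCO}{\ensuremath{\mathcal{ALCO}}}
\newcommand{\OI}{\ensuremath{\mathcal{ALCOI}^+}}
\newcommand{\OQ}{\ensuremath{\mathcal{ALCOQ}^+}}
\newcommand{\CQ}{\ensuremath{\mathcal{CQ}^+}}
\newcommand{\UCQ}{\ensuremath{\mathcal{UCQ}^+}}
\newcommand{\twoexp}{\textup{\textsc{2ExpTime}}}
\newcommand{\ntwoexp}{\textup{\textsc{N2ExpTime}}}
\newcommand{\contwoexp}{\textup{\textsc{coN2ExpTime}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ind}{\mathsf{ind}}
\newcommand{\rol}{\mathsf{rol}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\Supp}{\mathsf{Supp}}
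\newcommand{\Cell}{\mathsf{Cell}}
\newcommand{\fin}{\models_{\mathsf{fin}}}
\newcommand{\atmost}[3]{({\leqslant}\,#1\;#2\;#3)}
\newcommand{\atleast}[3]{({\geqslant}\,#1\;#2\;#3)}
\newcommand{\exactly}[3]{({=}\,#1\;#2\;#3)}

\title{On Finite Entailment of Queries with Transitive Closure:\\
A Simpler Proof for \OI{} and Restricted \OQ,\\
and a Barrier for Full \OQ}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gogacz et al.\ (KR 2020) state that finite entailment of unions of
conjunctive queries with transitive closure is \twoexp-complete for the
description logics \OI{} and \OQ. We give a short, self-contained proof
that needs neither automata nor infinite models. It covers all of \OI,
and those \OQ{} knowledge bases that impose non-zero at-most restrictions
on the \emph{reflexive}-transitive closure of at most one role. Counting
over roles and over their plain transitive closures is unrestricted. We do
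not prove the statement for full \OQ. Instead we show that it is false
unless $\twoexp=\ntwoexp$: with two such roles the problem is
\contwoexp-hard.
\end{abstract}

\section{Introduction}

To answer a query in the presence of an ontology is to decide whether the
query holds in all models of a knowledge base. When models stand for
databases, only the finite ones should count. This makes a difference as
soon as queries can follow paths of unbounded length: if every element has
a successor, then every finite model has a cycle, while an infinite one
need not.

For local queries, finite entailment has been studied in many expressive
description logics (DLs), including ones with transitive roles or regular
role expressions \cite{GIM18,GGIJM19,DK19,BK22}. For path queries it can be
undecidable \cite{Rud16}. Between these two, Gogacz, Guti\'errez-Basulto,
Gutowski, Ib\'a\~nez-Garc\'ia, and Murlak \cite{GGGIM20} considered unions
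of conjunctive queries with transitive closure (\UCQ s). Their main theorem
states that finite entailment of \UCQ s is \twoexp-complete for \OI{} and
\OQ. The proof is a chain of reductions involving several unravellings,
hybrid tree decompositions, automata over infinite alphabets, and coloured
blocking. Later work treats regular path queries \cite{GGIM22,GGIM24} and
dynamic logic with loops \cite{BS26}, but we know of no other proof of this
theorem.

In this paper we simplify the proof and correct the statement. We obtain
\twoexp-completeness for \OI{} in full. For \OQ{} we obtain it provided
that at most one role $r$ is \emph{rigid}, that is, subject to a
restriction $\atmost{n}{r^*}{C}$ with $n>0$, where $r^*$ is the
reflexive-transitive closure. In particular, the theorem holds without any
proviso if number restrictions count along the transitive closure $r^+$
instead. This falls short of the statement in \cite{GGGIM20}, and for a
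reason: two rigid roles can define bijections, and we show that this makes
finite entailment \contwoexp-hard. The original statement would therefore
imply $\twoexp=\ntwoexp$.

Our algorithm is a type elimination in the style of Pratt \cite{Pra79}. Its
correctness rests on one lemma for gluing finite graphs without creating
query matches and one for gluing them without changing counts. Several
ideas are borrowed. From \cite{GGGIM20} we keep query types with
parameters, the separate treatment of roles, and the focus on strongly
connected components. Lemma~\ref{lem:closure} is a version of the bound on
relevant successors from \cite{GIJ18}. Avoiding short cycles by means of a
finite group follows Otto \cite{Ott04}, and equalizing cardinalities before
overlaying roles is usual for fusions \cite{BLSW02}. Separating forward
from backward edges to remove inverses is related to the treatment of
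one-way queries in \cite{GGIM24}, and our patches are the fragments of
Emerson and Halpern \cite{EH85}. The lower bounds adapt
\cite{NOS16,GKL11}. Apart from standard normal forms, we use only three
facts without proof: residual finiteness of free groups, and the hardness
of the two problems from which we reduce in Section~\ref{sec:hard}.

\section{Preliminaries}

\subsection{Description Logics}

We use the logics of \cite{GGGIM20}. Concepts are built from concept names
and nominals $\{a\}$ using $\neg$ and $\sqcap$. The logic \OI{} adds
$\exists s.C$, where $s$ is $r$, $r^-$, $r^*$, or $(r^-)^*$ for a role name
$r$. The logic \OQ{} adds instead $\atmost{n}{s}{C}$, where $s$ is $r$ or
$r^*$ and $n$ is written in binary. We write $\atleast{n}{s}{C}$ for
$\neg\atmost{n{-}1}{s}{C}$ and use the other customary abbreviations. A
\emph{knowledge base} (KB) $\K$ is a finite set of concept inclusions (CIs)
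$C\sqsubseteq D$ and assertions $A(a)$, $r(a,b)$, $r^*(a,b)$. Its size is
$\|\K\|$, and its sets of individual names and role names are $\ind$ and
$\rol$. The semantics is the usual one, with individual names denoting
themselves.

In \OQ{} we also allow counting over $r^+$. This adds no expressive power,
since for $n\geq 1$,
\begin{equation}\label{eq:plus}
\atleast{n}{r^+}{C}\;\equiv\;
\atleast{n{+}1}{r^*}{C}\sqcup
\big(\neg C\sqcap\atleast{n}{r^*}{C}\big)\sqcup
\exists r.\atleast{n}{r^*}{C}.
\end{equation}
The only case to check is an element of $C$ with exactly $n$
$r^*$-successors in $C$, and for it both sides say that it lies on an
$r$-cycle.

An occurrence of a concept is \emph{positive} if it is under an even number
of negations, where the left-hand side of a CI and the scope of an at-most
restriction each count as a negation. A role name $r$ is \emph{rigid} in
$\K$ if some $\atmost{n}{r^*}{C}$ with $n>0$ occurs positively in $\K$.
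Restrictions over $r^+$ are not expanded for this purpose, and never make
$r$ rigid.

\subsection{Queries and Finite Entailment}

A \CQ{} is an existentially quantified conjunction of atoms $A(x)$,
$r(x,y)$, $r^*(x,y)$, and $x=y$, whose arguments are variables or
individual names. A \UCQ{} $Q$ is a finite set of \CQ s, read as their
disjunction. A \emph{counter-model} is a model of $\K$ in which $Q$ is
false. We write $\K\fin Q$ if there is no finite counter-model, and
\emph{finite entailment} is the problem of deciding this.

\subsection{Normal Forms}

We remove equality atoms by substitution, dropping each \CQ{} that equates
distinct individuals. We turn assertions into CIs using nominals. Adding
tautologies, we ensure that $\K$ mentions all names used in $Q$, some
individual, and some role. Finally, we name subconcepts in the standard
way, respecting polarity, which creates no new rigid roles. Every CI that
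mentions a role then has one of the following forms, with concept names
$A,B$:
\begin{align*}
\text{in \OQ:}\quad & A\sqsubseteq\atmost{n}{s}{B},\quad
   A\sqsubseteq\atleast{n}{s}{B}, && s\in\{r,r^+,r^*\};\\
\text{in \OI:}\quad & A\sqsubseteq\forall r.B,\quad
   A\sqsubseteq\exists s.B,\quad A\sqsubseteq\exists s^*.B, && s\in\{r,r^-\}.
\end{align*}
For the second line, replace $A\sqsubseteq\forall s^*.B$ by
$A\sqsubseteq A'\sqsubseteq B\sqcap\forall s.A'$ with $A'$ fresh, and
$A\sqsubseteq\forall r^-.B$ by $\neg B\sqsubseteq\forall r.\neg A$.

\section{Plan of Attack}

We prove two theorems.

\begin{theorem}\label{thm:main}
Finite entailment of \UCQ s is \twoexp-complete over \OI{} knowledge bases,
and over \OQ{} knowledge bases with at most one rigid role.
\end{theorem}

\begin{theorem}\label{thm:barrier}
Finite entailment of \UCQ s over \OQ{} knowledge bases with two rigid roles
is \contwoexp-hard, even without counting over $r^+$. Hence it is not in
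\twoexp{} unless $\twoexp=\ntwoexp$.
\end{theorem}

Both upper bounds in Theorem~\ref{thm:main} come from the following
statement. Throughout, $m\geq 1$ is at least twice the number of atoms in
each $q\in Q$, and ``exponential'' and ``doubly exponential'' refer to a
polynomial in $\|\K\|+m$.

\begin{proposition}\label{prop:upper}
For \OQ{} KBs with at most one rigid role, $\K\fin Q$ can be decided in
time doubly exponential in $\|\K\|+m$ and polynomial in $|Q|$.
\end{proposition}

\noindent\textbf{I.} In Section~\ref{sec:inv} we reduce the case of \OI{}
to Proposition~\ref{prop:upper}.

\smallskip\noindent\textbf{II.} In Sections~\ref{sec:query}
and~\ref{sec:count} we prove the two lemmas on gluing. The first deals only
with the query, and the second only with the KB.

\smallskip\noindent\textbf{III.} In Section~\ref{sec:multi} we use them to
reduce Proposition~\ref{prop:upper} to a problem about a single role.
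Rigidity matters only in this step.

\smallskip\noindent\textbf{IV.} In Section~\ref{sec:base} we use them again
to solve that problem, one strongly connected component at a time.

\smallskip
Section~\ref{sec:hard} proves the lower bound in Theorem~\ref{thm:main} and
Theorem~\ref{thm:barrier}, and locates the gap in \cite{GGGIM20}.

\section{Eliminating Inverse Roles}\label{sec:inv}

Let $\K$ be an \OI{} KB. We turn each $r^-$ into an independent role name
$\bar r$. Let $O$ be the disjunction of all nominals of $\K$, and let $F$
be a fresh concept name. Obtain $\K'$ from $\K$ by replacing each $r^-$
with $\bar r$, adding $\neg B\sqsubseteq\forall\bar r.\neg A$ for each CI
$A\sqsubseteq\forall r.B$, and adding for each $r$
\begin{equation}\label{eq:sort}
\top\sqsubseteq\forall r.(F\sqcup O)\sqcap\forall\bar r.(\neg F\sqcup O).
\end{equation}
This is an \OQ{} KB without rigid roles. For an interpretation $\J$, let
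$\J^\circ$ be obtained by turning each $\bar r$-edge into an $r$-edge in
the opposite direction. If $\J\models\K'$, then $\J^\circ\models\K$.

Conversely, given a finite model $\I$ of $\K$, take two copies $d^+,d^-$ of
each element $d$, with $d^+=d^-=d$ for individuals, and put the elements
$d^+$ in $F$. For each $r$-edge $(d,e)$ of $\I$, draw $r$-edges from both
copies of $d$ to $e^+$, and $\bar r$-edges from both copies of $e$ to
$d^-$. The result $\J$ is a model of $\K'$, and, ignoring $F$, $\J^\circ$
maps homomorphically to $\I$. So $\K\not\fin Q$ iff $\J^\circ\not\models Q$
for some finite model $\J$ of $\K'$.

It remains to evaluate $Q$ in $\J$ instead of $\J^\circ$.
By~\eqref{eq:sort}, only individuals can have both an incoming $r$-edge and
an incoming $\bar r$-edge. Hence an $r$-path in $\J^\circ$ with no
individual in its interior consists of reversed $\bar r$-edges followed by
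$r$-edges. Its ends satisfy in $\J$ the query
\[ V_r(x,y)\;=\;\exists z\;\bar r^*(z,x)\wedge r^*(z,y), \]
which in turn implies $r^*(x,y)$ in $\J^\circ$. For a family
${\preceq}=(\preceq_r)_{r\in\rol}$ of preorders on $\ind$, obtain
$Q_\preceq$ from $Q$ by replacing $r(x,y)$ with $r(x,y)\vee\bar r(y,x)$,
replacing $r^*(x,y)$ with
\[ V_r(x,y)\vee\bigvee_{a\preceq_r b}\big(V_r(x,a)\wedge V_r(b,y)\big), \]
and adding the disjunct $V_r(a,b)$ whenever $a\not\preceq_r b$.

If $\J\not\models Q_\preceq$, then each $\preceq_r$ contains
$r$-reachability between individuals in $\J^\circ$. So each atom true in
$\J^\circ$ has its replacement true in $\J$, and $\J^\circ\not\models Q$.
If $\J^\circ\not\models Q$, then $\J\not\models Q_\preceq$ when each
$\preceq_r$ is exactly that reachability relation. Thus $\K\fin Q$ iff
$\K'\fin Q_\preceq$ for all of the exponentially many families $\preceq$.
Each $Q_\preceq$ is a union of exponentially many \CQ s with $O(m)$ atoms,
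so Proposition~\ref{prop:upper} gives the upper bound for \OI.

\section{Gluing Without New Matches}\label{sec:query}

\subsection{Types}

A \emph{structure} is a finite interpretation in which each $r^*$ may be
any preorder containing $r$. Queries are evaluated using these preorders,
and homomorphisms must preserve them. Elements of a structure may occur in
queries as constants. A \CQ{} without equality is \emph{small} if it has at
most $m$ atoms and at most $m$ occurrences of variables. All members of $Q$
are small. We identify queries that differ only in the names of variables.

\begin{lemma}\label{lem:amalgam}
Let $U$ and $V$ be structures whose domains intersect in $S$, and which
satisfy the same small queries with constants in $S$. Let $U\oplus V$ be
their union, with each $r^*$ closed under transitivity. Then $U$ and
$U\oplus V$ satisfy the same small queries with constants in $U$.
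\end{lemma}

\begin{proof}
A fact $r^*(d,e)$ of $U\oplus V$ comes from a chain of $r^*$-steps that
switches between $U$ and $V$ only in $S$, and the two structures agree on
all atoms over $S$. So if $d$ and $e$ lie in the same structure, the fact
holds there. Otherwise $r^*(d,c)$ and $r^*(c,e)$ hold for some $c\in S$.

Take a match in $U\oplus V$ of a small query with constants in $U$. Replace
each variable mapped to $S$ by its value, and split each $r^*$-atom between
$U\setminus S$ and $V\setminus S$ at a constant $c\in S$ as above. The new
query implies the old one and has no more occurrences of variables. The
atoms containing a variable mapped to $V\setminus S$ therefore form a small
query with constants in $S$. It holds in $V$, and hence in $U$. The other
atoms share no variables with it and are already matched in $U$. The
opposite implication is trivial.
\end{proof}

Let $P$ be a set of elements of a structure $U$, called \emph{constants}.
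The \emph{context} of $U$ over $P$ is the set $\tau$ of small queries with
constants in $P$ that hold in $U$. The \emph{type} of an element $d$ over
$P$ is the set of small queries with constants in $P\cup\{\bullet\}$ that
hold when $\bullet$ denotes $d$, together with the equation $\bullet=d$ if
$d\in P$. Types that arise in structures with context $\tau$ are
\emph{$\tau$-types}. Each of them contains $\tau$. The type of a constant
is determined by $\tau$, and all other $\tau$-types are called
\emph{anonymous}.

\subsection{Consistent Graphs}

\begin{definition}[consistency]
A \emph{$\tau$-graph} is a finite non-empty directed graph with edges
labelled by role names and vertices labelled by $\tau$-types, such that a
vertex is the constant $c$ iff its label contains $\bullet=c$. The other
vertices are \emph{anonymous}. The graph is \emph{consistent} if it has an
edge-preserving map into a structure, called a \emph{witness}, that sends
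each vertex to an element whose type is the label of that vertex.
\end{definition}

The \emph{canonical structure} $\widehat G$ of a $\tau$-graph $G$ consists
of $P$, the vertices and edges of $G$, and the following \emph{attached
queries}: for each vertex $d$ and each query in its label, the atoms of
that query, with $d$ in place of $\bullet$ and fresh elements in place of
variables. Each $r^*$ is the least preorder containing the resulting $r$-
and $r^*$-facts.

\begin{lemma}\label{lem:basic}
Let $\tau$ be a context over $P$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item A $\tau$-graph $G$ is consistent iff the type of each vertex in
  $\widehat G$ is its label.
\item A $\tau$-graph that maps into a consistent one, preserving edges and
  labels, is consistent.
\item If two consistent $\tau$-graphs share at most one anonymous vertex,
  with the same label in both, then their union is consistent.
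\item Let $\sigma$ be a context over $P'\supseteq P$ that restricts to
  $\tau$. Restricting labels turns a consistent $\sigma$-graph into a
  consistent $\tau$-graph. The labels of a consistent $\tau$-graph with no
  vertices in $P'\setminus P$ can be extended to give a consistent
  $\sigma$-graph.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The type of a vertex in $\widehat G$ contains its label. A map into a
witness extends to a homomorphism from $\widehat G$ that fixes $P$, which
gives the other inclusion. Conversely, if types and labels agree, then
$\widehat G$ is a witness.
(b) Compose the maps.
(c) Rename elements so that the two witnesses share only $P$ and the image
of the common vertex, if any. By Lemma~\ref{lem:amalgam}, applied to each
side, their union is a witness.
(d) The first claim is clear. For the second, take a witness $U$ and a
structure $V$ with context $\sigma$ that meets $U$ in $P$. Read the new
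labels from $U\oplus V$ and use Lemma~\ref{lem:amalgam}.
\end{proof}

Item (c) lets us build tree-shaped graphs. To close cycles we would like to
merge vertices with equal labels, but this can create matches. It is safe
if we first take many copies of the graph and merge so that all new cycles
are long.

\begin{lemma}[gluing]\label{lem:glue}
Let $G$ be a consistent $\tau$-graph, and let $\sim$ be an equivalence on
its anonymous vertices that relates only vertices with equal labels. Assume
that for each role name $r$,
\begin{itemize}[nosep]
\item[$(\dagger)$] if two distinct equivalent vertices are both incident
  with $r$-edges, then their label contains $r^*(\bullet,c)$ and
  $r^*(c,\bullet)$ for some constant $c$.
\end{itemize}
Then there is a consistent $\tau$-graph $H$ that is a union of isomorphic
copies of $G$, all with the same constants, in which each anonymous vertex
results from merging exactly one copy of each member of one $\sim$-class.
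\end{lemma}

\begin{proof}
Free groups are residually finite: each non-identity element survives in
some finite quotient. Taking a product of such quotients, we get a finite
group $\Gamma$ with an element $g_d$ for each anonymous vertex $d$, such
that no non-empty reduced word of length at most $4m$ in the letters
$g_d^{\pm1}$ evaluates to $1$. For $\gamma\in\Gamma$, let \emph{copy
$\gamma$} be $G$ with each anonymous vertex $d$ renamed to
$([d]_\sim,\gamma g_d)$, and let $H$ be the union of all copies. The
renaming is injective, and a vertex $([d]_\sim,\delta)$ represents each
$e\sim d$ in exactly one copy, namely $\delta g_e^{-1}$. So $H$ has the
required shape. For $F\subseteq\Gamma$, let $H_F$ have all vertices of $H$
but only the edges of the copies in $F$.

\smallskip\noindent\emph{Claim 1. If $|F|\leq 2m$, then $H_F$ is
consistent.}
Consider the bipartite graph joining each copy in $F$ to its anonymous
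vertices. Suppose it has a cycle through the copies
$\gamma_1,\dots,\gamma_j,\gamma_{j+1}=\gamma_1$. Let the vertex between
$\gamma_i$ and $\gamma_{i+1}$ represent $d_i$ in the former and $e_i$ in
the latter. Then $\gamma_ig_{d_i}=\gamma_{i+1}g_{e_i}$, so
\[ g_{d_1}g_{e_1}^{-1}\cdots g_{d_j}g_{e_j}^{-1}=1. \]
Here $d_i\neq e_i$ because consecutive copies differ, and $e_i\neq d_{i+1}$
because consecutive vertices differ. The word is thus reduced and has
length at most $4m$, a contradiction. So the bipartite graph is a forest,
and the copies in $F$ can be listed so that each shares at most one
anonymous vertex with the earlier ones. Add them one at a time using
Lemma~\ref{lem:basic}(c), and then add the remaining isolated vertices.

\smallskip\noindent\emph{Claim 2. Each atomic fact of $\widehat H$ holds in
some $\widehat{H_F}$ with $|F|\leq 2$.}
Only facts $r^*(u,v)$ need an argument. Take a chain from $u$ to $v$ whose
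steps are $r$-edges of $H$ or $r$- and $r^*$-atoms of attached queries. If
an anonymous vertex $d$ is incident with $r$-edges of two copies, then
$(\dagger)$ provides attached atoms $r^*(d,c)$ and $r^*(c,d)$. Insert this
detour at every visit to such a vertex, and cut the chain into segments at
all visits to $P$.

The queries attached to a vertex $d$ meet the rest of $\widehat H$ only in
$P\cup\{d\}$. So if a segment uses an edge of $H$ ending in $d$, then the
next edge of $H$ that it uses starts in $d$. No detour was inserted there,
so all $r$-edges incident with $d$ come from a single copy. Hence each
segment uses edges of at most one copy. A segment between constants $c,c'$
then shows, by Claim~1 and Lemma~\ref{lem:basic}(a), that
$r^*(c,c')\in\tau$, so it can be replaced by an attached atom. After this,
only the first and last segments use edges of $H$.

\smallskip
By Claim~2, each match of a small query in $\widehat H$ is a match in some
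$\widehat{H_F}$ with $|F|\leq 2m$. By Claim~1 and
Lemma~\ref{lem:basic}(a), $H$ is consistent.
\end{proof}

\section{Gluing Without Miscounting}\label{sec:count}

From now until Section~\ref{sec:hard}, $\K$ is an \OQ{} KB in normal form.
Let $\Sub$ be the set of its subconcepts after expanding $r^+$
by~\eqref{eq:plus}, let $k=|\Sub|$, and let $N\geq1$ be the least number
exceeding all numbers in $\Sub$. The letter $B$ ranges over $\Sub$.

A \emph{profile} says which concepts from $\Sub$ hold, and gives a number
$n_{s,B}\in\{0,\dots,N\}$ for each $B$ and each $s\in\{r,r^*\}$ with
$r\in\rol$. It must respect the Boolean connectives and the CIs, and
$\atmost{n}{s}{B}$ must hold iff $n_{s,B}\leq n$. Each element of a model
of $\K$ has a profile, in which $n_{s,B}$ is its number of $s$-successors
in $B$, capped at $N$. We treat profiles as fresh concept names and expand
models accordingly. A type $t$ over $P\supseteq\ind$ is \emph{valid} if it
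gives $\bullet$ exactly one profile, and in this profile a concept name $A$
holds iff $A(\bullet)\in t$, and $\{a\}$ holds iff $t$ contains
$\bullet=a$.

There are exponentially many profiles. Over exponentially many constants
there are thus exponentially many small queries, and doubly exponentially
many contexts and types. They can be listed in doubly exponential time,
because a set of small queries is a context iff the structure formed by the
constants and the atoms of these queries, with variables renamed apart,
satisfies no other small query.

A graph with profiles on its vertices is \emph{$r$-correct} if at every
vertex, $n_{r,B}$ and $n_{r^*,B}$ are the actual numbers of $r$- and
$r^*$-successors at which $B$ holds, capped at $N$. Induction on concepts
gives the following.
\begin{itemize}
\item[$(\ddagger)$] If a graph is $r$-correct, and each $a\in\ind$ is a
  vertex and the only one at which $\{a\}$ holds, then the graph satisfies
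  all CIs of $\K$ that mention no role other than $r$.
\end{itemize}

When $r$ is clear, we write $n_B$ for $n_{r^*,B}$, and $R_B(d)$ for the set
of $r^*$-successors of $d$ at which $B$ holds. If $n_B(d)<N$, we say that
$d$ \emph{pins} the elements of $R_B(d)$. A set is \emph{$r$-closed} if it
contains everything pinned by its members. Unions of $r$-closed sets are
$r$-closed.

\begin{lemma}\label{lem:closure}
In an $r$-correct graph, each vertex belongs to an $r$-closed set of size
at most $M=(kN)^k$.
\end{lemma}

\begin{proof}
Let $F(d)=\{B\mid n_B(d)<N\}$. If $d$ pins $e$, then
$\emptyset\neq F(d)\subseteq F(e)$, and if $F(d)=F(e)$, then $d$ pins
everything that $e$ pins. So in a shortest chain from $d_0$ to $d_j$ in
which each vertex pins the next,
$\emptyset\neq F(d_0)\subsetneq\dots\subsetneq F(d_{j-1})$, and $j\leq k$.
Each vertex pins fewer than $kN$ vertices, and
$\sum_{j\leq k}(kN-1)^j\leq M$.
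\end{proof}

The \emph{graft} of graphs $G_1,\dots,G_\ell$ is their union, except that
each vertex keeps only its outgoing edges from the first graph containing
it.

\begin{lemma}[grafting]\label{lem:graft}
Let $G_1,\dots,G_\ell$ be $r$-correct graphs that share only vertices from
a set $S$, and agree on their profiles. Assume that whenever $c\in S$ and
$n_B(c)<N$, the set $R_B(c)$ is the same subset of $S$ in all graphs
containing $c$. Then the graft is $r$-correct. Moreover, if $d\in G_i$ and
$n_B(d)<N$, then $R_B(d)$ is the same in the graft as in $G_i$.
\end{lemma}

\begin{proof}
By induction it suffices to consider $\ell=2$. Vertices of $G_1$ have the
same successors as before, and for shared vertices the claim about $G_2$ is
the assumption. A vertex $d\notin G_1$ keeps its direct successors. Let $X$
be the set of vertices reachable from $d$ without entering $G_1$, and let
$Y$ be the set of their direct successors in $G_1$. Both in $G_2$ and in
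the graft,
\[ R_B(d)=\{e\in X\mid B\text{ holds at }e\}\cup\bigcup_{c\in Y}R_B(c). \]
If $n_B(c)<N$ for all $c\in Y$, the two sets are equal. Otherwise both have
at least $N$ elements.
\end{proof}

Contexts will tell us what the sets $R_B(c)$ should be. If all constants of
$\tau$ have valid types, let $W^\tau_B(c)$ be the set of constants $c'$ at
which $B$ holds and such that $r^*(c,c')\in\tau$.

\section{Eliminating Multiple Roles}\label{sec:multi}

We derive Proposition~\ref{prop:upper} from the following result about one
role, which is proved in Section~\ref{sec:base}.

\begin{proposition}\label{prop:base}
Let $r\in\rol$. Let $\tau_0$ be a context over a set $P_0\supseteq\ind$ of
exponential size whose constants have valid types, and let $\Theta$ be a
set of valid $\tau_0$-types. In doubly exponential time one can compute a
set $\Supp_r(\Theta)\subseteq\Theta$ with the following properties.
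\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item If a finite model of $\K$ has context $\tau_0$ and all types of its
  elements are in $\Theta$, then they are all in $\Supp_r(\Theta)$.
\item Each $t\in\Supp_r(\Theta)$ labels a vertex of a consistent,
  $r$-correct $\tau_0$-graph $G_{r,t}$ that has only $r$-edges and only
  labels from $\Theta$. In this graph, $R_B(c)=W^{\tau_0}_B(c)$ for each
  constant vertex $c$ and each $B$ with $|W^{\tau_0}_B(c)|=n_B(c)<N$.
\end{enumerate}
\end{proposition}

Choose $r_0\in\rol$ so that no other role is rigid. A \emph{frame} consists
of a context $\tau_0$ over a set $P_0$ of size at most
$|\rol|\cdot|\ind|\cdot M^2$, and sets $P_r$ for $r\in\rol$ with
$\ind\subseteq P_{r_0}\subseteq P_r\subseteq P_0$, such that
\begin{itemize}[nosep]
\item all constants have valid types, and $\tau_0$ contains no member of
  $Q$;
\item for each role $r$, if $c\in P_r$ and $n_B(c)<N$, then
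  $W^{\tau_0}_B(c)$ is a subset of $P_r$ of size $n_B(c)$.
\end{itemize}
The algorithm considers each frame in turn. Starting from the set $\Theta$
of all valid $\tau_0$-types, it replaces $\Theta$ with
$\bigcap_r\Supp_r(\Theta)$ until nothing changes. It reports
$\K\not\fin Q$ iff for some frame the types of all constants survive. This
takes doubly exponential time.

Suppose that $\I$ is a finite counter-model. Let $P_{r_0}$ be the least
$r_0$-closed superset of $\ind$, let $P_r$ be the least $r$-closed superset
of $P_{r_0}$, and let $\tau_0$ be the context of $\I$ over
$P_0=\bigcup_rP_r$. By Lemma~\ref{lem:closure} this is a frame, and by (i)
no type of an element of $\I$ is ever removed.

Conversely, suppose that the algorithm succeeds, with final set $\Theta$.
We build a finite counter-model in two steps.

\paragraph{Avoiding the query.}
For each $r$, let $G_r$ be the union of the graphs $G_{r,t}$ for
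$t\in\Theta$, taken disjoint outside $P_0$. Its set of labels is exactly
$\Theta$. Replace anonymous vertices by sets of twins, with the same label
and the same incoming and outgoing edges, so that each anonymous type
occurs equally often in all $G_r$. Let $G$ be the union of the resulting
graphs, again disjoint outside $P_0$. It is consistent by
Lemma~\ref{lem:basic}(b,c). Partition its anonymous vertices into classes
of equally labelled vertices, with one vertex from each $G_r$ in each
class. Condition $(\dagger)$ holds vacuously, so Lemma~\ref{lem:glue} gives
a consistent graph $H$. For every $r$, each vertex of $H$ lies in a copy of
$G_r$. Choosing among twins, we see that it lies in a subgraph isomorphic
to some $G_{r,t}$.

\paragraph{Satisfying the KB.}
Fix $r$, and pick such a subgraph for each vertex of $H$. Make these
subgraphs disjoint outside $P_r$, and let $F_r$ be their graft. By (ii) and
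the definition of frames, Lemma~\ref{lem:graft} applies with $S=P_r$, so
$F_r$ is $r$-correct. The natural map from $F_r$ onto $H$ preserves edges
and profiles, and each constant in $P_r$ has a single preimage. By
$(\ddagger)$, $F_r$ satisfies all CIs that mention no role other than $r$.

We now make the number of preimages of each vertex $u$ of $H$ independent
of $r$. For $u\in P_{r_0}$ it is always $1$. When building $F_{r_0}$, use
each subgraph so many times that each $u\notin P_{r_0}$ has at least as
many preimages in $F_{r_0}$ as in any other $F_r$. For $r\neq r_0$, make up
the difference with \emph{clones}. A clone of $d$ is a new element with the
same concept names and outgoing edges as $d$, and with no incoming edges.
It does not affect the old elements, and it has the same $r$- and
$r^+$-successors as $d$. In each concept name it has at least as many
$r^*$-successors as $d$, and none if $d$ has none. Since $d\notin\ind$ and
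$r$ is not rigid, $F_r$ still satisfies its CIs.

Finally, identify the vertex sets of all $F_r$ by bijections that commute
with the maps to $H$. The resulting interpretation $\J$, whose $r$-edges
are those of $F_r$, is a finite model of $\K$. It maps to $H$, and so it
maps homomorphically to a witness for $H$, fixing all individuals. The
witness has context $\tau_0$, so $\J\not\models Q$. This proves
Proposition~\ref{prop:upper}.

\section{Base Case}\label{sec:base}

We now prove Proposition~\ref{prop:base}. Fix $r$, $\tau_0$, and $\Theta$.
All edges in this section are $r$-edges, and $r$ may be rigid. We build
models from the bottom up, each time placing one strongly connected
component on top of models built earlier.

\subsection{Plans}

A context $\tau$ over $P\supseteq P_0$ is \emph{good} if it restricts to
$\tau_0$, the type over $P_0$ of each constant is in $\Theta$, and for all
$c,c'\in P$ and all $B$,
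\[ r^*(c,c')\in\tau\implies n_B(c')\leq n_B(c),\qquad
   n_B(c)<N\implies|W^\tau_B(c)|=n_B(c). \]
If a good context $\sigma$ restricts to a good context $\tau$ over $P$,
comparing sizes gives
\begin{equation}\label{eq:same}
W^\sigma_B(c)=W^\tau_B(c)\quad\text{whenever $c\in P$ and $n_B(c)<N$.}
\end{equation}
For good $\tau$, a \emph{$\tau$-model} is a consistent, $r$-correct
$\tau$-graph whose labels restrict to types in $\Theta$, and in which
$R_B(c)=W^\tau_B(c)$ whenever $c$ is a constant vertex and $n_B(c)<N$. For
$\sigma$ and $\tau$ as in~\eqref{eq:same}, Lemma~\ref{lem:basic}(d) shows
that $\sigma$-models restrict to $\tau$-models, and that $\tau$-models
extend to $\sigma$-models after renaming anonymous vertices.

Let $w=(|P_0|+1+kN)\cdot M$. A \emph{task} is a pair $(\tau,h)$, where
$\tau$ is a good context over a set $P$ of at most $w$ constants and
$h\in P$. It is \emph{solvable} if some $\tau$-model contains $h$. We
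identify tasks that differ only in the names of constants outside $P_0$.

Fix a task $(\tau,h)$ and a set $X$ of tasks, thought of as already solved.
A $\tau$-type $t$ is \emph{inner} or \emph{lower} if it is the type of a
constant $e$ in some good context $\sigma$ that has at most $2w$ constants,
restricts to $\tau$, and contains $r^*(h,e)$, where in addition
\begin{itemize}[nosep]
\item for inner types, $r^*(e,h)\in\sigma$;
\item for lower types, $r^*(e,h)\notin\sigma$, and $(\sigma',e)\in X$ for
  some restriction $\sigma'$ of $\sigma$.
\end{itemize}
We identify constants with their types and let $Z\subseteq P$ be the set of
inner constants. Note that $h\in Z$.

\begin{definition}[patch]
A \emph{patch} is a finite tree labelled with inner and lower types. The
root and all nodes with children are called \emph{expanded}, and the other
nodes are \emph{leaves}. Each expanded node, with label $t$, must satisfy
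the following.
\begin{enumerate}[label=(P\arabic*),nosep]
\item The type $t$ is inner. If it is a constant, the node is the root. If
  it is anonymous, the node has an inner child.
\item For each child, the graph formed by the single edge from the node to
  that child is consistent.
\item No two children are the same constant. For each $B$, the number of
  children at which $B$ holds, capped at $N$, is $n_{r,B}(t)$.
\end{enumerate}
\end{definition}

\begin{definition}[plan]
A \emph{plan} for $(\tau,h)$ over $X$ is a set $T\supseteq Z$ of inner
types, together with a patch with root $t$ for each $t\in T$, such that the
following hold. Here $E$ is the set of lower constants that are leaves of
patches with roots in $Z$.
\begin{enumerate}[label=(\alph*),nosep]
\item All inner leaves have labels in $T$, and each patch with an anonymous
  root has a leaf in $Z$.
\item The relation ``$c'$ is a leaf of the patch for $c$'' makes $Z$
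  strongly connected.
\item For each $B$, either $n_B(e)=N$ for some $e\in E$, or the set
  $\{c\in Z\mid B\text{ holds at }c\}\cup\bigcup_{e\in E}W^\tau_B(e)$ has
  at least $n_B(h)$ elements.
\end{enumerate}
\end{definition}

Starting from $X=\emptyset$, keep adding to $X$ the tasks that have a plan
over $X$. When nothing more can be added, let $\Supp_r(\Theta)$ consist of
the types of $h$ over $P_0$ for all $(\tau,h)\in X$.

\subsection{From Models to Plans}

We prove (i). Let $\I$ be a model as in (i). For each element $h$ choose a
set $P(h)$ as follows. Let $D$ be the strongly connected component of $h$.
Start with $P_0\cup\{h\}$. For each $B$, select $n_B(h)$ elements of
$R_B(h)$. Add each selected element that lies in $D$; for each of the
others, add the first vertex outside $D$ on some path to it from $h$. Let
$P(h)$ be the least $r$-closed superset of the result. By
Lemma~\ref{lem:closure}, $|P(h)|\leq w$.

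The context of $\I$ over any $r$-closed superset of $P_0$ is good. Let
$\tau_h$ be its context over $P(h)$. It suffices to show that $(\tau_h,h)$
is added to $X$, and we do so by induction on the number of elements
reachable from $h$.

Write $P=P(h)$. The context over $P\cup P(e)$ shows that the type of $e$
over $P$ is inner if $e\in D$. By the induction hypothesis, it shows that
this type is lower if $e\notin D$ is a direct successor of an element of
$D$. Moreover, $Z=D\cap P$. Let $T$ be the set of types of elements of $D$,
and for each $t\in T$ pick $d\in D$ of type $t$. The patch for $t$ is the
tree of all paths from $d$ that have length at most $|\Delta^\I|$ and whose
interior vertices lie in $D\setminus P$. Each path is labelled with the
type of its last vertex.

Conditions (P1)--(P3) and (a) hold because expanded nodes have a child for
each direct successor, and each element of $D$ reaches $h$ by a simple path
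within $D$. For (b), take a simple path between two constants of $Z$ and
cut it at all constants. Cutting in the same way shows that each first
vertex outside $D$ that we added to $P$ belongs to $E$. If $n_B(e)<N$ for
all $e\in E$, then $R_B(e)=W^{\tau_h}_B(e)$ for these $e$, so the set in
(c) contains all $n_B(h)$ elements selected for $B$. Thus we have a plan.

\subsection{From Plans to Models}

\begin{lemma}\label{lem:sound}
If all tasks in $X$ are solvable and $(\tau,h)$ has a plan over $X$, then
$(\tau,h)$ is solvable.
\end{lemma}

\begin{proof}
For each lower type $t$, take $\sigma$, $\sigma'$, and $e$ as in the
definition. Extend a $\sigma'$-model containing $e$ to a $\sigma$-model,
keep only the vertices reachable from $e$, and restrict the labels to $P$.
This gives a $\tau$-model $G_t$ in which $e$, its \emph{root}, has label
$t$. By consistency $G_t$ contains no constant from $Z$, since
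$r^*(e,h)\notin\sigma$. If $n_B(h)<N$, then $n_B(e)<N$, and
by~\eqref{eq:same} we have in $G_t$
\begin{equation}\label{eq:lower}
R_B(e)=W^\sigma_B(e)\subseteq W^\sigma_B(h)=W^\tau_B(h).
\end{equation}

Take the disjoint union of the patches, with edges from parents to
children. At each lower leaf, with label $t$, attach a fresh copy of $G_t$
by its root. Then identify all occurrences of each constant. The resulting
graph $G$ is consistent by (P2) and Lemma~\ref{lem:basic}(c), because it
can be assembled from the top down, one edge or one $G_t$ at a time. For
each anonymous $t\in T$, let the root of its patch and all leaves labelled
$t$ form a $\sim$-class, and let all other classes be singletons. Condition
$(\dagger)$ holds with $c=h$, so Lemma~\ref{lem:glue} gives a consistent
graph $H$.

Next we delete some edges leaving constants, which preserves consistency.
Each constant in $Z$ keeps its outgoing edges from just one copy of $G$.
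The copies of the graphs $G_t$ in $H$ are $\tau$-models that share only
constants, and we replace their union with their graft $L$. We claim that
$H$ is now a $\tau$-model. Its labels restrict to types in $\Theta$. No
edge leaves $L$, so by Lemma~\ref{lem:graft} all requirements hold at the
vertices of $L$.

Consider a vertex $d\notin L$. Its label is inner, so $n_B(d)=n_B(h)$ for
all $B$, by goodness. Its outgoing edges are those of exactly one copy of
one expanded node, so the numbers $n_{r,B}(d)$ are correct by (P3). It
remains to determine $R_B(d)$.

First, $|R_B(d)|\geq n_B(h)$. Indeed, if $d\notin Z$, then following inner
children leads from $d$ to an inner leaf. This leaf is in $Z$, or it has
been merged with the root of a patch that has a leaf in $Z$. So $d$ reaches
$Z$, and by (b) it reaches all of $Z$ and $E$. As $E\subseteq L$, the bound
follows from (c).

Second, if $n_B(h)<N$, then $R_B(d)\subseteq W^\tau_B(h)$. A path from $d$
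can enter $L$ only at the root of a copy of some $G_t$. So for the members
of $R_B(d)$ in $L$ the claim follows from~\eqref{eq:lower} and
Lemma~\ref{lem:graft}. Any other member has an inner label, which is the
type of a constant $e$ in a context $\sigma$ as in the definition. Then
$e\in W^\sigma_B(h)=W^\tau_B(h)$. So the label contains $\bullet=e$, and
the member is $e$.

Hence $n_B(d)$ is correct. If $n_B(h)<N$, we also get $R_B(d)=W^\tau_B(h)$,
and for $d\in Z$ this set is $W^\tau_B(d)$.
\end{proof}

By Lemma~\ref{lem:sound}, each task $(\tau,h)$ in the final set $X$ has a
$\tau$-model containing $h$. Restricting its labels to $P_0$ gives the
graph required in (ii): if $|W^{\tau_0}_B(c)|=n_B(c)<N$, then
$W^{\tau_0}_B(c)$ equals its superset $W^\tau_B(c)=R_B(c)$.

\subsection{Wrapping Up}

There are doubly exponentially many tasks, so it remains to test in doubly
exponential time whether a task has a plan over $X$. The inner and lower
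types are found by listing all contexts $\sigma$, and (P2) is tested using
Lemma~\ref{lem:basic}(a).

Given $T$, call a pair $(t,Y)$ with $Y\subseteq P$ \emph{feasible} if some
patch with root $t$ has all its inner leaves in $T$ and has each constant
from $Y$ as a leaf. The feasible pairs form a least fixed point. A pair
$(t,Y)$ is obtained from a list of children satisfying (P1)--(P3), each
being a permitted leaf or a feasible pair with an anonymous type, that
together supply $Y$. Lists of length at most $kN+w+1$ suffice: keep up to
$N$ children for each $B$, one child for each member of $Y$, and one inner
child. There are doubly exponentially many such lists and pairs.

Start with the set $T$ of all inner types, and keep removing each anonymous
type $t$ for which no pair $(t,\{c\})$ with $c\in Z$ is feasible. The final
set contains the set of types of every plan, and its anonymous members have
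patches satisfying (a). Conditions (b) and (c) depend only on the sets of
constants at the leaves of the patches for $Z$, and they are monotone in
these sets. So it suffices to try all choices of feasible pairs $(c,Y_c)$
for $c\in Z$, of which there are at most $2^{w^2}$. This completes the
proof of Proposition~\ref{prop:base}, and of the upper bounds in
Theorem~\ref{thm:main}.

\section{Hardness}\label{sec:hard}

\subsection{Storing Long Words}

Both reductions store a word of length $2^n$ at each element of a concept
$\Cell$, and compare positions using nominals, in the spirit of
\cite{NOS16}. Letters are concept names. To \emph{forbid} a query means to
add it to $Q$. Take individuals $0$ and $1$ and, for $1\leq i\leq j\leq n$,
the CIs
\begin{gather*}
\Cell\sqsubseteq L_0,\qquad
L_{i-1}\sqsubseteq\exists p.(L_i\sqcap A_i)\sqcap\exists p.(L_i\sqcap\neg A_i),\\
L_j\sqcap A_i\sqsubseteq\forall p.A_i,\qquad
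L_j\sqcap\neg A_i\sqsubseteq\forall p.\neg A_i,\\
L_n\sqsubseteq\exists b_i.\top,\qquad
A_i\sqsubseteq\forall b_i.\{1\},\qquad
\neg A_i\sqsubseteq\forall b_i.\{0\}.
\end{gather*}
Require also that each element of $L_n$ carries exactly one letter. The
\emph{slots} of a cell are the elements of $L_n$ reached from it by
$p$-paths of length $n$. The concepts $A_i$ give each slot an $n$-bit
address, and each cell has slots with all addresses. Slots $x,y$ have equal
addresses iff $\bigwedge_i\exists z\,(b_i(x,z)\wedge b_i(y,z))$ holds.
Consecutive addresses are expressed similarly, by a union of $n$ queries,
one for each position of the lowest zero bit. We forbid two slots of one
cell with equal addresses and different letters.

In a counter-model, each cell thus stores a word of length $2^n$.
Conversely, any words can be stored, using disjoint binary trees. A concept
of polynomial size can test whether a letter occurs in the word, or at a
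given position, or at all positions outside a given list. For a \CQ{}
$\varphi(x,y)$, polynomially many forbidden queries can impose any
condition on the factors of length at most three that start at the same
position in two $\varphi$-related cells.

\subsection{The Lower Bound in Theorem~\ref{thm:main}}

There is an alternating Turing machine that uses exponential space, halts
on all computation paths, and has a \twoexp-hard word problem \cite{CKS81}.
We may assume that its configurations are words of length $2^n$ with end
markers, where $n$ is polynomial in the input. We may also assume that each
non-halting configuration has two successors, and that each letter of the
$i$th successor, other than the end markers, is determined by the letters
at the same and adjacent positions.

Let $\K$ say that some individual is a cell storing the initial
configuration, and that all cells have end markers and no rejecting state.
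A cell with a universal state must have an $s_1$-successor and an
$s_2$-successor in $\Cell$, and a cell with an existential state must have
one of the two. Forbid all violations of the $i$th successor rule along
$s_i$. Every counter-model unfolds into an accepting computation tree, and
an accepting computation tree gives a finite counter-model. As $\K$ is in
\ALCO{} and \twoexp{} is closed under complement, this completes the proof
of Theorem~\ref{thm:main}. (A separate result of \cite{GGGIM20} gives
hardness already for $\mathcal{ALC}$. We neither use nor reprove it.)

\subsection{Proof of Theorem~\ref{thm:barrier}}

The following problem is \ntwoexp-hard (see \cite[Theorem~6.1.2]{BGG97} and
\cite{Kaz08}). The input is a set of tiles with horizontal and vertical
compatibility relations, and a sequence of $n$ tiles. The question is
whether the torus $\mathbb{Z}_\ell\times\mathbb{Z}_\ell$ with
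$\ell=2^{2^n}$ has a tiling with this sequence at
$(0,0),\dots,(n-1,0)$. We reduce it to non-entailment. As in \cite{GKL11},
the grid is enforced by counters, a nominal, and injective successor
functions. We obtain injectivity from two rigid roles, in place of inverse
functional roles.

Let $\Cell$, $M_1$, $M_2$ be pairwise disjoint concepts. For $i\in\{1,2\}$
and all $A,A'$ among these three, add
\[ A\sqsubseteq\exactly{1}{r_i^*}{A'}. \]
Then $r_i^*$ defines a function from $A$ to $A'$. This function is a
bijection: going from $d\in A$ to $A'$ and back leads to the unique
$r_i^*$-successor of $d$ in $A$, which by reflexivity is $d$. Hence, for
$j\in\{1,2\}$, the query
\[ \varphi_j(x,y)=\exists z\;\Cell(x)\wedge r_1^*(x,z)\wedge M_j(z)\wedge
   r_2^*(z,y)\wedge\Cell(y) \]
defines a permutation $\pi_j$ of the cells.

Let the word of each cell have four binary tracks: two coordinates in
$\mathbb{Z}_\ell$, and a carry track for each. For a coordinate with bits
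$u_i$, least significant first, we impose on the carry bits $v_0=1$ and
$v_{i+1}=v_i\wedge u_i$. Adding $1$ modulo $\ell$ then gives the bits
$u_i\oplus v_i$. So forbidden queries can ensure that $\pi_1$ adds $(1,0)$
to the coordinates and $\pi_2$ adds $(0,1)$. Add CIs saying that an
individual $o$ is the one and only cell with coordinates $(0,0)$, and that
each cell carries exactly one tile. Forbid incompatible tiles along
$\varphi_1$ and $\varphi_2$, and a wrong tile at $\pi_1^i(o)$ for each
$i<n$. The KB and the query have polynomial size, and only $r_1$ and $r_2$
are rigid.

In a counter-model, the cell $\pi_1^i\pi_2^j(o)$ has coordinates $(i,j)$.
Two cells with equal coordinates are sent to $o$ by the same permutation of
the form $\pi_1^i\pi_2^j$, so they are equal. The cells therefore form the
torus, and their tiles solve the problem.

Conversely, given a tiling, let the cells be the points $d$ of the torus,
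with their tiles and words. Add elements $m_1(d)\in M_1$ and
$m_2(d)\in M_2$. For each $d$, draw an $r_1$-cycle through $d$, $m_1(d)$,
$m_2(d)$, and an $r_2$-cycle through $d$, $m_1(d-(1,0))$, $m_2(d-(0,1))$.
This is a finite counter-model. \qed

\subsection{The Gap in the Earlier Proof}

Section~5 of \cite{GGGIM20} folds a tree of finite single-role
interpretations into a finite model. In the presence of counting, it
redirects the outgoing edges of some elements and drops their incoming
edges. Such an element is a clone, and a clone of an element on a cycle has
one more $r^*$-successor than the original. No other way of folding can
work in general. Consider the CI
\[ \top\sqsubseteq\exactly{1}{r_1^*}{A}\sqcap\exactly{2}{r_1^*}{\neg A}
   \sqcap\exactly{1}{r_2^*}{A}\sqcap\exactly{1}{r_2^*}{\neg A}. \]
It makes $r_1^*$ and $r_2^*$ equivalence relations, with classes of size
three and two, respectively, each containing one element of $A$. An
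infinite tree of $r_1$-cycles of length three and $r_2$-cycles of length
two is a model. A finite model would satisfy $|\Delta|=3|A|=2|A|$, so there
is none.

The elimination of nominals in Section~4 and Appendix~A of \cite{GGGIM20}
is affected as well. It relies on a set of exponential size that contains
the individuals and is closed under relevant successors for all roles at
once. In the torus above, such a set contains all $\ell^2$ cells. Both
examples depend on reflexivity, so they do not apply to counting over
transitive roles as studied in \cite{GIJ18,GGIJM19}.

\section{Outlook}

Type elimination and two lemmas on finite graphs suffice to place finite
entailment of \UCQ s in \twoexp{} for \OI, and for \OQ{} with at most one
rigid role. With two rigid roles the problem is \contwoexp-hard. We have no
upper bound for that case, and leave even its decidability open. The same
goes for knowledge bases with two rigid roles and no nominals, to which our
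reduction does not apply. The last example suggests that a solution will
have to handle cardinality constraints between roles, as in finite model
reasoning with inverse roles and counting.

\end{document}
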